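# The American put with a perfectly correlated interest rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-maturity American put on a non dividend-paying stock when the stock price and a Vasicek short rate with non-negative mean level are driven by the same Brownian motion. For correlations in $(-1,1)$ the option value is known to be $C^1$. We prove that this remains true for correlation $-1$. For correlation $+1$ it is true at all maturities if and only if the stock volatility is at least an explicit threshold, which is infinite when the long-term yield is non-positive. Below the threshold, smooth fit fails at exactly one point of the exercise boundary for a set of maturities of asymptotic density one. For correlation $+1$ and any volatility we also prove an alternative, valid at almost every date, at the point where the boundary touches the direction of the noise. Either the price has a kink there and the boundary is differentiable, or the price is differentiable and the boundary has a corner. The hedge ratio is continuous in both cases.

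## 1. Introduction

The principle of smooth fit says that the price of an American option meets its payoff with matching derivatives. Cai, De Angelis and Palczewski (2022) prove a strong form of it for the put in a Black and Scholes market with a stochastic interest rate: the value $v(t,r,x)$ is $C^1$ jointly in time, interest rate and stock price. They assume that the correlation $\rho$ between the stock and the rate lies in $(-1,1)$. In this paper we ask what happens when $\rho=\pm1$, that is, when the stock and the savings account already form a complete market. We answer the question for the Vasicek model, which is the model of their numerical study.

A formal computation shows why the two endpoints differ. Write the exercise region as $\{r\ge c(t,x)\}$, with $c$ non-decreasing in $x$. If smooth fit holds and $v$ is $C^2$ up to a smooth boundary, then the pricing equation forces
$$
\big(\beta^2-2\rho\beta\sigma xc_x+\sigma^2x^2c_x^2\big)\,v_{rr}=2rK
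$$
on the boundary. Here $\sigma$ and $\beta$ are the volatilities of the stock and the rate, and $K$ is the strike. The bracket can vanish only if $\rho=1$, and then only where the boundary is tangent to the noise. At each date there is exactly one point where the noise direction supports the exercise region. We call it the *tip*.

Our first contribution is to determine exactly when the $C^1$ theorem extends. It always does for $\rho=-1$. For $\rho=1$ it holds at all maturities if and only if $\sigma\ge\sigma_c$, where $\sigma_c\in(0,\infty]$ is computed from the interest rate parameters. If $\sigma<\sigma_c$, then $v_x$ jumps at the tip for a set of maturities of asymptotic density one. This happens although the stock has constant positive volatility, the generator is hypoelliptic, and the boundary is monotone in both variables and convex in $x$.

Our second contribution describes the tip. For $\rho=1$ and almost every date, exactly one of $v$ and $c(t,\cdot)$ is differentiable there. The price has a kink when the drift carries the state away from the tip faster than the tip advances. Otherwise the boundary has a corner. Near maturity the corner always occurs, so for no choice of parameters are the price and the boundary both $C^1$.

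American options with Vasicek rates were studied earlier by Detemple and Tian (2002) and by Battauz and Rotondi (2022). Failure of smooth fit is known for the perpetual put in some Lévy models (Alili and Kyprianou, 2005) and for one-dimensional diffusions with non-differentiable scale (Peskir, 2007). De Angelis and Peskir (2020) deduce $C^1$ regularity from probabilistic regularity of the boundary, and we use their method for our positive results. The difficulty here is that probabilistic regularity of the tip depends on the motion of the unknown boundary. We know of no earlier failure of smooth fit for the standard put in a diffusion model with smooth coefficients and constant positive stock volatility.

For $\rho=1$ our problem is an obstacle problem for an operator of Kolmogorov type. Frentz, Nyström, Pascucci and Polidoro (2010) prove intrinsic $C^{1,1}$ regularity of solutions to such problems. For the model operator, Bowman (2025) obtains Lipschitz continuity in the transport variable and regularity of the free boundary under a thickness condition. Nyström (2026) and Jeon, Kim and Oh (2026) obtain further regularity of the free boundary, near regular points and under a cone condition respectively. These works give sufficient conditions for regularity, whereas we classify a singularity that cannot be avoided. Our kinks are analogous to the discontinuities of the time derivative in the one-dimensional parabolic obstacle problem, studied by Blanchet, Dolbeault and Monneau (2006).

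Section 2 sets up the model and Section 3 states the results. Sections 4–6 treat the shape of the boundary, differentiability away from the tip, and the motion of the tip. The alternative is proved in Section 7 and the volatility threshold in Section 8. Section 9 deals with hedging. An appendix solves an auxiliary one-dimensional problem.

## 2. Problem formulation

Let $W$ be a Brownian motion with augmented natural filtration $(\mathcal F_s)$ under the pricing measure $\mathsf P$. Throughout, $\kappa,\beta,\sigma,K>0$, $\theta\ge0$ and $\rho\in\{-1,1\}$. The stock and the short rate follow
$$
dX_s=r_sX_s\,ds+\rho\sigma X_s\,dW_s,\qquad dr_s=\kappa(\theta-r_s)\,ds+\beta\,dW_s, \tag{2.1}
$$
with $(r_0,X_0)=(r,x)$. To treat all maturities at once we fix $T$ and let $t$ range over $(-\infty,T]$. Put $\mathcal O=(-\infty,T)\times\mathbb R\times(0,\infty)$ and $D_s=\exp(-\int_0^sr_a\,da)$. The option value is
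$$
v(t,r,x)=\sup_{\tau\le T-t}\mathsf E\big[D_\tau(K-X_\tau)^+\big]. \tag{2.2}
$$

We have $D_sX_s=xM_s$, where $M_s=\exp(\rho\sigma W_s-\sigma^2s/2)$. With $g(s)=(1-e^{-\kappa s})/\kappa$,
$$
D_s=\exp\Big(-rg(s)-\theta\big(s-g(s)\big)-\beta\int_0^se^{-\kappa(s-a)}W_a\,da\Big). \tag{2.3}
$$
The function $u:=v-(K-x)\ge0$ therefore satisfies
$$
u(t,r,x)+K=\sup_{\tau\le T-t}\mathsf E\big[KD_\tau\vee xM_\tau\big]. \tag{2.4}
$$
It follows that $u$ is non-increasing in $t$ and $r$, non-decreasing in $x$, and convex both in $(r,x)$ and in $(r,\log x)$.

The function $v$ is continuous, as one sees by rescaling time (see Section 5). It is positive on $\mathcal O$, because $\log X_s$ is Gaussian with variance $\int_0^s(\rho\sigma+\beta g)^2>0$. Hence the stopping and continuation sets are
$$
\mathcal D=\{p\in\mathcal O:u(p)=0\}\subset\{x<K\},\qquad \mathcal C=\mathcal O\setminus\mathcal D .
$$
For $p=(t,r,x)$ write $\xi_s=(t+s,r_s,X_s)$. By standard theory (Karatzas and Shreve, 1998, Appendix D), the time $\tau_*=\inf\{s\ge0:\xi_s\in\mathcal D\}\wedge(T-t)$ is optimal. Moreover $D_sv(\xi_s)$ is a supermartingale, and a martingale up to $\tau_*$. Thus, for stopping times $\tau\le T-t$,
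$$
u(p)\ge\mathsf E\big[D_\tau(u(\xi_\tau)+K)\big]-K=\mathsf E\Big[D_\tau u(\xi_\tau)-K\int_0^\tau D_sr_s\,ds\Big], \tag{2.5}
$$
with equality if $\tau\le\tau_*$.

Finally, let $R=\theta-\beta^2/(2\kappa^2)$ be the long-term yield and put $\tilde\theta=\theta-\beta^2/\kappa^2$. Integrating (2.1) gives
$$
D_s=e^{-Rs+(r_s-r)/\kappa}\,\mathcal E_s,\qquad \mathcal E_s=\exp\Big(-\frac\beta\kappa W_s-\frac{\beta^2s}{2\kappa^2}\Big). \tag{2.6}
$$
Under the measure $\tilde{\mathsf P}$ with density process $\mathcal E$, the rate is a Vasicek process with mean level $\tilde\theta$.

**Notation.** The generator of $(r,X)$ is $\mathcal L$. The letter $C$ denotes a positive constant that may change from line to line.

## 3. Main results

### 3.1. Optimal stopping boundary

The two parametrisations of the boundary are
$$
c(t,x)=\inf\{r:(t,r,x)\in\mathcal D\}\quad(0<x<K),\qquad b(t,r)=\sup\{x:(t,r,x)\in\mathcal D\},
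$$
with $\sup\emptyset=0$. We also need the value of a unit of cash that can be collected at any time up to $T$, and its exercise threshold:
$$
\Pi(t,r)=\sup_{\tau\le T-t}\mathsf E[D_\tau],\qquad c_0(t)=\inf\{r:\Pi(t,r)=1\}.
$$
The function $c_0$ is non-increasing and does not depend on $\sigma$ or $\rho$.

**Proposition 3.1.** *We have $\mathcal D=\{(t,r,x)\in\mathcal O: x<K,\ r\ge c(t,x)\}$. The function $c$ is finite, non-increasing in $t$, and convex and non-decreasing in $x$. It satisfies $c(t,x)\ge c_0(t)>0$.*

*If $\rho=1$, then for each $t$ we have $c(t,x)=c_0(t)$ for all small $x$. Consequently $b(t,\cdot)$ jumps from zero to a positive value at $c_0(t)$.*

*Proof.* See Section 4. ∎

**Remark 3.2.** The proof of $c\ge c_0>0$ does not involve $\rho$. So the assertion that $b(t,r)>0$ for all $r>0$, in Proposition 3.4 of the arXiv version of Cai et al. (2022), does not hold in the Vasicek model. We make no use of it.

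Now let $\rho=1$ and $\lambda=\sigma/\beta$. The process $Y=\log X-\lambda r$ has no martingale part:
$$
dY_s=\mu(r_s)\,ds,\qquad \mu(r):=(1+\lambda\kappa)r-\lambda\kappa\theta-\sigma^2/2. \tag{3.1}
$$
The noise thus moves the state along the level curves of $\log x-\lambda r$. The highest level that meets the stopping set at time $t$ is
$$
\ell(t)=\max_{0<x<K}\big(\log x-\lambda c(t,x)\big). \tag{3.2}
$$
The maximum is attained, since the time-$t$ section of $\mathcal D$ is closed in $\mathbb R\times(0,\infty)$ and lies in $\{r>0,\ x<K\}$. The maximiser $x^*(t)$ is unique by strict concavity. Put $r^*(t)=c(t,x^*(t))$. We call $(t,r^*(t),x^*(t))$ the *tip* at time $t$, and we denote by $\Gamma$ the set of all tips. Note that $\ell$ is non-decreasing and $\ell<\log K$.

**Proposition 3.3.** *Let $\rho=1$. The function $\ell$ is locally semiconcave, so it has a finite, right-continuous right derivative $\nu\ge0$. The function $r^*$ is locally $\frac12$-Hölder continuous. Almost every $t$ is* typical, *meaning that*
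$$
\ell(t+s)=\ell(t)+\nu(t)s+O(s^2),\qquad r^*(t+s)=r^*(t)+O(|s|)\qquad(s\to0).
$$

*Proof.* See Section 6. ∎

### 3.2. Smoothness of the value function

If $R\le0$, set $\sigma_c=\infty$. If $R>0$, let $\bar c$ be the minimiser of the strictly convex function
$$
\psi(r)=e^{-r/\kappa}\int_0^\infty z^{R/\kappa-1}\exp\Big(z(r-\tilde\theta)-\frac{\beta^2z^2}{4\kappa}\Big)dz .
$$
The appendix shows that $\bar c$ exists and is positive. In this case set
$$
\sigma_c=\frac{\kappa(\bar c-\theta)}\beta+\sqrt{\frac{\kappa^2(\bar c-\theta)^2}{\beta^2}+2\bar c}\,. \tag{3.3}
$$
By (3.1), $\sigma\ge\sigma_c$ is then equivalent to $\mu(\bar c)\le0$.

**Theorem 3.4.**

1. *If $\rho=-1$, then $v\in C^1(\mathcal O)$.*
2. *If $\rho=1$, then $\Gamma$ is a continuous curve and $v\in C^1(\mathcal O\setminus\Gamma)$.*
3. *If $\rho=1$, then $v\in C^1(\mathcal O)$ if and only if $\sigma\ge\sigma_c$.*

*Proof.* See Sections 5, 6 and 8, respectively. ∎

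### 3.3. Kinks and corners

Let $\rho=1$. We say that $t<T$ is

- a *kink time* if $x\mapsto v(t,r^*(t),x)$ is not differentiable at $x^*(t)$, while $c(t,\cdot)$ is differentiable at $x^*(t)$;
- a *corner time* if $v$ is differentiable at the tip, jointly in all three variables, while $c(t,\cdot)$ is not differentiable at $x^*(t)$.

**Theorem 3.5.** *Let $\rho=1$.*

1. *If $\nu(t)<\mu(r^*(t))$, then $t$ is a kink time.*
2. *If $\nu(t)>\mu(r^*(t))$, or if equality holds and $t$ is typical, then $t$ is a corner time.*

*In particular, almost every $t<T$ is either a kink time or a corner time.*

*Proof.* See Section 7. ∎

The next result locates the two kinds of dates. Put $t_c=\sup\{t:\nu(t)<\mu(r^*(t))\}$, with $t_c=-\infty$ if the set is empty. Let $\mathcal N$ be the set of $t<T$ that are not kink times, and write $|\cdot|$ for Lebesgue measure.

**Theorem 3.6.** *Let $\rho=1$.*

1. *We have $t_c<T$. Every real $t\in[t_c,T)$ is a corner time, and for such $t$ we have $c(t,x)=c_0(t)$ exactly when $x\le x^*(t)$.*
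2. *If $\sigma\ge\sigma_c$, then $t_c=-\infty$.*
3. *If $\sigma<\sigma_c$, then $|\mathcal N\cap(T-L,T)|=o(L)$ as $L\to\infty$. If also $R>0$, then $|\mathcal N|<\infty$.*
4. *For fixed $\kappa,\theta,\beta,K$ and $L$, we have $|\mathcal N\cap(T-L,T)|\to0$ as $\sigma\downarrow0$.*

*Proof.* See Section 8. ∎

**Remark 3.7.** These theorems leave unclassified a null set of dates, contained in $(-\infty,t_c)$. We do not claim that the kink times form an interval. The proofs use the convexity in $(r,x)$ given by (2.3), and they do not cover the CIR model.

### 3.4. Hedging portfolio

For $\rho=1$ the stock also hedges the interest rate risk. The jumps of $v_x$ and $v_r$ at a kink cancel in the resulting position.

**Proposition 3.8.** *Let $\rho=1$. The function $\phi=v_x+v_r/(\lambda x)$ extends continuously to $\mathcal O$, and for $s<T-t$*
$$
D_sv(\xi_s)=v(t,r,x)+\int_0^s\phi(\xi_a)\,d(D_aX_a)-\int_0^sD_aKr_a\mathbf 1_{\mathcal D}(\xi_a)\,da .
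$$
*Thus holding $\phi$ shares and consuming at rate $Kr\mathbf 1_{\mathcal D}$ replicates the option value.*

*Proof.* See Section 9. ∎

## 4. Properties of the free boundary

The upper bounds below come from a probabilistic version of the usual non-degeneracy argument for obstacle problems (see Caffarelli, 1998).

**Lemma 4.1.** *Fix $x\in(0,K)$ and $\bar\sigma>0$. There is $C$ such that, for all $t<T$ and $\sigma\le\bar\sigma$,*
$$
0<c_0(t)\le c(t,x)\le C\big(1+\min\{c_0(t),\,T-t\}\big).
$$
*Moreover $c(t,x)\to0$ as $t\uparrow T$.*

*Proof.* By (2.4), $u\ge K(\Pi-1)$, so $c_0\le c$. Start the rate at $0$ and take $\tau=\varepsilon+\varepsilon\mathbf 1_{\{W_\varepsilon<0\}}$. Since $\mathsf E|r_s-\beta W_s|=O(s)$,
$$
\mathsf E[D_\tau]\ge1-\mathsf E\int_0^\tau r_s\,ds=1+\frac{\beta\varepsilon^{3/2}}{\sqrt{2\pi}}+O(\varepsilon^2).
$$
Hence $\Pi(t,0)>1$. As $\Pi(t,\cdot)$ is continuous and non-increasing, $c_0(t)>0$.

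Fix $\underline r>0$ and let $\hat r\ge\underline r$. Put $\delta=\frac12\log(K/x)$ and $x_1=xe^\delta<K$. Define
$$
Q=\big\{(r,x'):|r-\hat r|<\hat r/2,\ |\log(x'/x)|<\delta\big\},\qquad
\varphi(r,x')=\frac{4(r-\hat r)^2}{\hat r^2}+\frac{\log^2(x'/x)}{\delta^2}.
$$
Then $\varphi\ge1$ on $\partial Q$. Direct computation gives $\mathcal L\varphi\le C_0r$ on $Q$, where $C_0$ depends on $\underline r$ but not on $\hat r$ or on $\sigma\le\bar\sigma$.

Suppose $(t,\hat r,x)\in\mathcal C$. Let $\tau$ be the minimum of $\tau_*$ and the exit time from $Q$, and put $\varepsilon=u(t,\hat r/2,x_1)$. On $\{\tau=\tau_*\}$ we have $u(\xi_\tau)=0$, including at maturity, because $X_\tau<K$. By monotonicity, $u(\xi_\tau)\le\varepsilon\varphi(r_\tau,X_\tau)$ in all cases. Now (2.5) and Itô's formula give
$$
0<u(t,\hat r,x)\le(\varepsilon C_0-K)\,\mathsf E\int_0^\tau D_sr_s\,ds .
$$
We have shown that
$$
u(t,\hat r/2,x_1)\le K/C_0\quad\Longrightarrow\quad c(t,x)\le\hat r. \tag{4.1}
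$$
Since $u(T,\cdot,x_1)=0$ and $\underline r$ is arbitrary, $c(t,x)\to0$ as $t\uparrow T$.

Now take $\underline r=1$, and let $D^0$ be the discount factor for initial rate $0$. For $0\le r_1\le r$, splitting (2.2) according to whether $\tau\le1$ gives
$$
v(t,r,x_1)\le\mathsf E\sup_{s\le1}\Big(Ke^{-rg(s)}D^0_s-x_1e^{-\bar\sigma|W_s|-\bar\sigma^2s/2}\Big)^++Ke^{-(r-r_1)g(1)}\,\Pi(t,r_1).
$$
The first term tends to $K-x_1$ as $r\to\infty$, by dominated convergence. So (4.1) yields
$$
c(t,x)\le2r_1+C\big(1+\log\Pi(t,r_1)\big)\qquad\text{for all }r_1\ge0.
$$
By (2.3), $D^0_s\le\exp\big(\frac\beta\kappa\sup_{a\le s}(-W_a)\big)$, whence $\Pi(t,0)\le2\exp\big(\beta^2(T-t)/(2\kappa^2)\big)$. Taking $r_1=0$ gives $c(t,x)\le C(1+T-t)$. In particular $c_0(t)$ is finite and $\Pi(t,c_0(t))=1$. Taking $r_1=c_0(t)$ gives the remaining bound. ∎

*Proof of Proposition 3.1.* The first part follows from Lemma 4.1 and the continuity, monotonicity and convexity of $u$. For the second, note that (2.4) implies
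$$
X_{\tau_*}\le K\ \text{ a.s.}\quad\Longrightarrow\quad u(t,r,x)=K\big(\Pi(t,r)-1\big). \tag{4.2}
$$
Let $\rho=1$ and $\bar r=c(t,K/2)$. Start from $(t,c_0(t),x)$ and put $\tau'=\inf\{s:r_s\ge\bar r\}\wedge(T-t)$. For $s\le\tau'$, (3.1) gives
$$
\log X_s=Y_s+\lambda r_s\le\log x+\mu(\bar r)^+(T-t)+\lambda\bar r .
$$
For small $x$ this is at most $\log(K/2)$. Then $\tau_*\le\tau'$ and $X_{\tau_*}\le K$, so $u(t,c_0(t),x)=0$ by (4.2). ∎

## 5. Differentiability away from the tip

We rescale time as in Jaillet, Lamberton and Lapeyre (1990) and Cai et al. (2022). For $p=(t,r,x)\in\mathcal O$ put $L=T-t$, and drive (2.1) by the Brownian motion $s\mapsto\sqrt L\,W_{s/L}$. For $a\in[0,1]$, the values of $D$ and $xM$ at time $La$ are then
$$
\begin{aligned}
d_a(p)&=\exp\Big(-rg(La)-\theta\big(La-g(La)\big)-\beta L^{3/2}\int_0^ae^{-\kappa L(a-a')}W_{a'}\,da'\Big),\\
m_a(p)&=x\exp\big(\rho\sigma\sqrt L\,W_a-\sigma^2La/2\big).
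\end{aligned}
$$
The rescaled path $(\xi_{La})_{a\le1}$ depends continuously on $p$ in the uniform norm. For every $p$, the supremum in (2.4) now runs over the same set of stopping times $\vartheta\le1$.

For $q\in\mathcal O$ let $\vartheta_q$ be the rescaled time $\tau_*$. Since early exercise occurs only below $K$, the event
$$
N_q=\{m_{\vartheta_q}(q)>Kd_{\vartheta_q}(q)\}
$$
is contained in $\{\vartheta_q=1\}$. It is the event that the option is held to maturity and the stock ends above $K$. Define
$$
J_q(p)=\mathsf E\Big[K\big(d_{\vartheta_q}(p)-1\big)+\big(m_1(p)-Kd_1(p)\big)\mathbf 1_{N_q}\Big]
=\mathsf E\Big[Kd_{\vartheta_q}(p)\mathbf 1_{N_q^c}+m_1(p)\mathbf 1_{N_q}\Big]-K .
$$
The function $J_q$ is smooth, and convex in $(r,x)$. By (2.4), $J_q\le u$ and $J_q(q)=u(q)$. If $u$ is differentiable at $q=(t,r,x)$, then $\nabla u(q)=\nabla J_q(q)$. In the original time scale this gives
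$$
u_x(q)=\mathsf E\big[M_{T-t}\mathbf 1_{N_q}\big]. \tag{5.1}
$$

**Lemma 5.1.** *For each compact box $\mathcal K\subset\mathcal O$ there is $C$ such that*
$$
\|J_q\|_{C^2(\mathcal K)}\le C\min\big\{1,\ \partial_xJ_q(q)+|\partial_rJ_q(q)|\big\}\qquad\text{for all }q\in\mathcal K.
$$

*Proof.* Write $\vartheta=\vartheta_q$ and $G=\exp\big(C(1+\sup_{a\le1}|W_a|)\big)$, with $C$ large. On $\mathcal K$, the function $d_a-1$ and its derivatives up to order two are bounded by $aG$. The function $m_1$ and its derivatives up to order two are bounded by $G$, and $1/G\le d_a\le G$. Since $\mathbf 1_{N_q}\le\vartheta$,
$$
\|J_q\|_{C^2(\mathcal K)}\le C\,\mathsf E[G\vartheta]\le C .
$$
On the other hand, $m_1(q)\ge Kd_1(q)$ on $N_q$, and $g(L\vartheta)\ge\vartheta g(L)$. Hence
$$
x\,\partial_xJ_q(q)+|\partial_rJ_q(q)|=\mathsf E\big[m_1(q)\mathbf 1_{N_q}+Kg(L\vartheta)d_\vartheta(q)\mathbf 1_{N_q^c}\big]\ge C^{-1}\mathsf E[\vartheta/G].
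$$

It remains to compare the two expectations. Let $\vartheta'=\vartheta\wedge\inf\{a:|W_a|=1\}$. Then $\vartheta\le\vartheta'+W_{\vartheta'}^2$. The strong Markov property gives $\mathsf E[G\mid\mathcal F_{\vartheta'}]\le C$, and then $\mathsf E[1/G\mid\mathcal F_{\vartheta'}]\ge1/C$ by Jensen's inequality. Therefore
$$
\mathsf E[G\vartheta]\le C\,\mathsf E\big[\vartheta'+W_{\vartheta'}^2\big]=2C\,\mathsf E[\vartheta']\le2C^2\,\mathsf E[\vartheta/G].\qquad∎
$$

Since $u=\sup_{q\in\mathcal K}J_q$ on $\mathcal K$, the function $u$ is locally Lipschitz and locally semiconvex. In particular, it is $C^1$ on any open set on which it is differentiable.

The next lemma is the argument of De Angelis and Peskir (2020), in the form we need.

**Lemma 5.2.** *If $\vartheta_q\to\vartheta_p$ a.s. as $q\to p$, then $u$ is differentiable at $p$.*

*Proof.* For the process started at $p$ we have $X_{\tau_*}\ne K$ a.s. Hence $\mathbf 1_{N_q}\to\mathbf 1_{N_p}$ a.s., and $\nabla J_q(p)\to\nabla J_p(p)$ by dominated convergence. The claim follows from the uniform $C^2$ bound and
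$$
J_p(q)-J_p(p)\le u(q)-u(p)\le J_q(q)-J_q(p).\qquad∎
$$

We always have $\liminf_{q\to p}\vartheta_q\ge\vartheta_p$, because $\mathcal C$ is open. So the lemma applies if, a.s. on $\{\tau_*<T-t\}$, the path from $p$ visits the interior of $\mathcal D$ at times arbitrarily close to $\tau_*$.

*Proof of Theorem 3.4(1).* Let $\rho=-1$ and $(t,r,x)\in\mathcal D$. The open orthant $\{t'>t,\ r'>r,\ x'<x\}\cap\mathcal O$ lies in $\mathcal D$. Almost surely,
$$
r_s-r=\beta W_s+O(s),\qquad\log(X_s/x)=-\sigma W_s+O(s),
$$
and $W_s\ge\sqrt s$ for arbitrarily small $s$. So the path enters the orthant immediately. By the strong Markov property at $\tau_*$, Lemma 5.2 applies at every point of $\mathcal O$. ∎

**From now on $\rho=1$.** We use the coordinates $(t,r,y)$ with $y=\log x-\lambda r$, and keep the symbols $\xi,\mathcal O,\mathcal C,\mathcal D,\Gamma$. Put
$$
U(t,r,y)=u(t,r,e^{y+\lambda r}),\qquad\Sigma_t=\{(r,y):U(t,r,y)=0\}.
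$$
The function $U$ is convex in $(r,y)$ and non-decreasing in $y$. The set $\Sigma_t$ is closed and convex, has non-empty interior, and increases with $t$. Its unique highest point is $(r^*(t),\ell(t))$, and
$$
(t,r^*(t),y)\in\mathcal D\quad\text{for all }y\le\ell(t). \tag{5.2}
$$

**Lemma 5.3.**

1. *$U\in C^\infty(\mathcal C)$ and $\mathcal AU=rK$ in $\mathcal C$, where $\mathcal A=\partial_t+\frac12\beta^2\partial_{rr}+\kappa(\theta-r)\partial_r+\mu(r)\partial_y-r$.*
2. *$U$ is differentiable at every point of $\mathcal O\setminus\Gamma$.*
3. *$U_r$ exists and is continuous on $\mathcal O$, and it vanishes on $\mathcal D$.*

*Proof.* (1) By (2.5) and (2.6), the continuous function $e^{r/\kappa-Rt}(U+K)$ is harmonic in $\mathcal C$ for $\xi$ under $\tilde{\mathsf P}$. This diffusion has affine drift and constant diffusion matrix, so its semigroup maps test functions to smooth functions. A continuous harmonic function of such a process is annihilated by the generator in the sense of distributions (Peskir, 2022).

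The generator is $\frac12\beta^2\partial_{rr}+V$, with $V=\partial_t+\kappa(\tilde\theta-r)\partial_r+\mu(r)\partial_y$. The fields $\partial_r$, $V$ and $[\partial_r,V]=-\kappa\partial_r+(1+\lambda\kappa)\partial_y$ span $\mathbb R^3$. By Hörmander (1967, Theorem 1.1), distributional solutions are smooth. The equation for $U$ follows.

(2) Let $(t,r,y)\in\mathcal D\setminus\Gamma$, so that $y<\ell(t)$. The convex set $\Sigma_t$ has points strictly above and strictly below the level $y$. Hence it has an interior point $(r_1,y)$ with $r_1\ne r$. For some $\varepsilon>0$, its interior then contains
$$
\big\{(r+a(r_1-r),\,y+h):0<a\le1,\ |h|<\varepsilon a\big\}.
$$
We have $Y_s-y=O(s)$ and $r_s-r=\beta W_s+O(s)$. Each of $\pm W_s\ge\sqrt s$ holds for arbitrarily small $s$. So the path enters the interior of $\mathcal D$ immediately, and Lemma 5.2 applies.

(3) Suppose that the convex function $U(t,\cdot,\ell(t))$ is not differentiable at its zero $r^*(t)$. Then $U(t,r,\ell(t))\ge k(r-r^*(t))^\pm$ for some $k>0$ and one choice of sign. Start at the tip, and let $\tau$ be the minimum of $s$ and the exit time from a small ball. By Lipschitz continuity, $U(\xi_\tau)\ge k\beta W_\tau^\pm-Cs$. So (2.5) gives $\mathsf E[W_\tau^\pm]\le Cs$. But
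$$
\mathsf E[W_\tau^\pm]\ge\mathsf E\big[W_s^\pm\mathbf 1_{\{\tau=s\}}\big]\ge\sqrt s\,\Big((2\pi)^{-1/2}-\mathsf P(\tau<s)^{1/2}\Big),
$$
which is a contradiction for small $s$.

Thus $U_r$ exists everywhere. By convexity it is both an infimum and a supremum of continuous difference quotients, so it is continuous. It vanishes on $\mathcal D$ because $U\ge0$. ∎

## 6. Motion of the tip

*Proof of Proposition 3.3.* Fix $t_1<t_2<T$. For $t\in[t_1,t_2]$ we have $e^{\ell(t_1)}\le x^*(t)<K$ and $0<\lambda r^*(t)\le\log K-\ell(t_1)$. So these tips lie in the interior of a compact box $\mathcal K\subset\mathcal O$, in the variables $(t,r,x)$.

Fix $t\in[t_1,t_2]$. The convex function $U(t,\cdot,\ell(t))$ vanishes only at $r^*(t)$. Hence, for $y>\ell(t)$ close to $\ell(t)$, the function $U(t,\cdot,y)$ has a minimiser $r_q$, and $r_q\to r^*(t)$ as $y\downarrow\ell(t)$. The corresponding point $q=(t,r_q,x_q)$ lies in $\mathcal C$ and satisfies $u_r(q)=-\lambda x_qu_x(q)$. Lemma 5.1 gives
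$$
0<u(q)\le\|J_q\|_{C^2(\mathcal K)}\le Cu_x(q).
$$
Therefore $j=J_q/(x_qu_x(q))$ is bounded in $C^2(\mathcal K)$, uniformly in $t$ and $y$. It satisfies $j(q)>0$ and $j\le0$ on $\mathcal D$. Also $\nabla j(q)=(-n_q,-\lambda,1/x_q)$ for some $|n_q|\le C$.

Let $(t',r',x')$ be the tip at a time $t'\in[t_1,t_2]$, and let $(\Delta t,\Delta r,\Delta x)$ be its difference from $q$. Convexity of $j(t',\cdot,\cdot)$ and Taylor's formula in time give
$$
\begin{aligned}
0&\ge j(t',r_q,x_q)+j_r(t',r_q,x_q)\Delta r+j_x(t',r_q,x_q)\Delta x\\
&\ge-n_q\Delta t-\lambda\Delta r+\Delta x/x_q-C|\Delta t|\big(|\Delta t|+|\Delta r|+|\Delta x|\big).
\end{aligned}
$$
Let $y\downarrow\ell(t)$ along a sequence for which $n_q$ converges to some $n(t)$. The increments are now those between the two tips. Since $\Delta x/x^*(t)\ge\Delta\log x+C^{-1}(\Delta x)^2$, we obtain
$$
\Delta\ell+C^{-1}(\Delta x)^2\le n(t)\Delta t+C|\Delta t|\big(|\Delta t|+|\Delta r|+|\Delta x|\big).
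$$
In particular $\Delta\ell\le C|\Delta t|$. Exchanging $t$ and $t'$ shows that $\ell$ is Lipschitz on $[t_1,t_2]$. From $\lambda\Delta r=\Delta\log x-\Delta\ell$ we then get $|\Delta r|\le C(|\Delta x|+|\Delta t|)$. Young's inequality yields
$$
\ell(t')-\ell(t)-n(t)(t'-t)+C^{-1}|r^*(t')-r^*(t)|^2\le C(t'-t)^2. \tag{6.1}
$$

So $\ell(t)-Ct^2$ is concave on $[t_1,t_2]$, and $r^*$ is $\frac12$-Hölder there. A concave function has a second-order expansion at almost every point. At such a point of $(t_1,t_2)$ we have $n(t)=\nu(t)$, and (6.1) gives $r^*(t')-r^*(t)=O(|t'-t|)$. ∎

*Proof of Theorem 3.4(2).* By Proposition 3.3, $\Gamma$ is the graph of a continuous function of $t$. So $\mathcal O\setminus\Gamma$ is open, and the claim follows from Lemma 5.3(2) and semiconvexity. ∎

## 7. Behaviour at the tip

Fix $t<T$. In this section $r^*,x^*,\ell,\nu$ without an argument denote values at $t$, and $\mu^*=\mu(r^*)$. Let $\tau_\eta$ be the exit time of the rate from $(r^*-\eta,r^*+\eta)$.

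The change of variables $(r,x)\mapsto(r,y)$ is a diffeomorphism, so it maps tangent cones linearly onto tangent cones. Hence
$$
c(t,\cdot)\text{ is differentiable at }x^*\iff\{y=\ell\}\text{ is the only supporting line of }\Sigma_t\text{ at }(r^*,\ell). \tag{7.1}
$$
We decide this by comparing $U_r$ with $U_y$, in the spirit of the directional monotonicity arguments of Caffarelli (1998). On $\mathcal D$ we set $U_y=0$, which is the left derivative. Then $(U_r,U_y)$ is everywhere a subgradient of $U$ in $(r,y)$.

**Lemma 7.1.** *Let $\mathcal K\subset\mathcal O\cap\{r>0\}$ be compact. Let $q\in\mathcal C$, and let $\tau\le\tau_*$ be a stopping time up to which the path from $q$ stays in $\mathcal K$. Then, with $C$ independent of $q$ and $\tau$,*
$$
\mathsf E[\tau]\le C\,\mathsf E[U(\xi_\tau)], \tag{7.2}
$$
$$
U_y(q)=\mathsf E\big[D_\tau U_y(\xi_\tau)\big], \tag{7.3}
$$
$$
\big|U_r(q)-\mathsf E\big[D_\tau e^{-\kappa\tau}U_r(\xi_\tau)\big]\big|\le C\,\mathsf E[\tau]. \tag{7.4}
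$$

*Proof.* Up to $\tau$ we have $C^{-1}\le D_s\le1$ and $r_s\ge C^{-1}$. So (7.2) follows from $U(q)>0$ and equality in (2.5).

Start a second process at $q'=q+(0,h,k)$, with the same Brownian motion. Then
$$
D'_\tau=D_\tau e^{-hg(\tau)},\qquad r'_\tau-r_\tau=he^{-\kappa\tau},\qquad Y'_\tau-Y_\tau=k+(1+\lambda\kappa)hg(\tau).
$$
By (2.5) and convexity,
$$
U(q')+K\ge\mathsf E\Big[D'_\tau\big(K+U(\xi_\tau)+U_r(\xi_\tau)(r'_\tau-r_\tau)+U_y(\xi_\tau)(Y'_\tau-Y_\tau)\big)\Big],
$$
with equality at $h=k=0$. Both sides are differentiable there, so their gradients agree. The $k$-derivative gives (7.3). The $h$-derivative gives (7.4), because $g(\tau)\le\tau$ and $U,U_y$ are bounded on $\mathcal K$. ∎

*Proof of Theorem 3.5(1).* Choose $\nu<\nu_1<\nu_2<\mu^*$. Then choose $\delta>0$ such that
$$
2\delta<\min\{r^*,T-t\},\qquad\mu(r^*-2\delta)\ge\nu_2,\qquad\ell(t+s)\le\ell+\nu_1s\ \text{ for }0\le s\le2\delta .
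$$
The set
$$
\Lambda=\{(t+s,r,y):0\le s\le\delta,\ r\ge r^*-\delta,\ y>\ell+\nu_1s\}
$$
is contained in $\mathcal C$.

*Step 1: the price has a kink.* Let $\hat r$ be the rate started at $r^*-\delta$, and define
$$
H=\Big\{\min_{a\le T-t}\hat r_a>r^*-2\delta,\ \ \int_0^\delta\mu(\hat r_a)\,da>\log K-\ell\Big\}.
$$
This event is given by a non-empty open set of paths, so $\mathsf P(H)>0$.

Start from $q=(t+s,r,y)\in\Lambda$, so that $r_a\ge\hat r_a$ for all $a$. On $H$ we have $Y_a>\ell+\nu_1(s+a)\ge\ell(t+s+a)$ for $a\le\delta$, and $Y_a>\log K$ for $\delta\le a\le T-t-s$. So the path never meets $\mathcal D$. Since the rate stays positive, the stock ends above $K$. Thus $H\subset N_q$, and (5.1) gives
$$
u_x(q)=\mathsf E\big[M_{T-t}\mathbf 1_{N_q}\big]\ge\mathsf E\big[M_{T-t}\mathbf 1_H\big]>0 .
$$
Hence the right derivative of $u(t,r^*,\cdot)$ at $x^*$ is positive, while the left derivative is zero. We also obtain $U_y\ge k_0$ on $\Lambda$, for some $k_0>0$.

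*Step 2: the boundary is differentiable.* Let $0<S\le\eta\le\delta$. Take $q=(t,r,y)\in\mathcal C$ with $|r-r^*|<\eta/2$ and $|y-\ell|<(\nu_2-\nu_1)S$. Put
$$
\tau=\tau_*\wedge\tau_\eta\wedge S,\qquad\pi=\mathsf P(\tau<\tau_*).
$$
The constants below do not depend on $\eta$, $S$ or $q$. Up to $\tau$ the path stays in a $C\eta$-neighbourhood of the tip. So $U+|U_r|\le\omega(\eta)$ along it, where $\omega(\eta)$ is deterministic and tends to $0$ with $\eta$, by Lemma 5.3(3). Both $U$ and $U_r$ vanish on $\mathcal D$. Thus (7.2) and (7.4) give
$$
\mathsf E[\tau]\le C\omega(\eta)\pi,\qquad|U_r(q)|\le C\omega(\eta)\pi .
$$

If $S/\eta$ is small, the drift moves the rate by at most $\eta/4$ before $\tau$. Then $\beta|W_\tau|\ge\eta/4$ on $\{\tau=\tau_\eta\}$. By the Burkholder–Davis–Gundy inequality,
$$
\mathsf P(\tau=\tau_\eta)\le C\eta^{-4}\,\mathsf E[\tau^2]\le C\eta^{-4}S\,\omega(\eta)\,\pi .
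$$
Choose $S=S(\eta)$ so small that this is at most $\pi/2$. The event $\{\tau<\tau_*\wedge\tau_\eta\}$ then has probability at least $\pi/2$. On it, $\tau=S$ and $Y_S\ge y+\nu_2S>\ell+\nu_1S$, so $\xi_\tau\in\Lambda$. By (7.3), $U_y(q)\ge k_0\pi/C$.

Consequently, for each $\varepsilon>0$ we have $|U_r|\le\varepsilon U_y$ at all points $(t,r,y)\in\mathcal C$ near the tip. For small $h\ge0$, the functions $h\mapsto U(t,r^*\pm h,\ell-\varepsilon h)$ thus have non-positive derivative wherever they are positive. They vanish at $h=0$, so they vanish for all small $h$. Since $\varepsilon$ is arbitrary, the only supporting line at the tip is horizontal. Now apply (7.1). ∎

The second part of the theorem rests on two lemmas.

**Lemma 7.2.** *If $\ell(t+s)\ge\ell+\mu^*s-C_1s^{3/2}$ for some $C_1>0$ and all small $s>0$, then $v$ is differentiable at the tip.*

*Proof.* Enlarge $C_1$ so that also $|r^*(t+s)-r^*|\le C_1\sqrt s$ for small $s$. Put $k=3C_1/\beta$ and
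$$
E_S=\Big\{W_S<-k\sqrt S,\quad W_{2S}>k\sqrt S,\quad\max_{S\le s\le2S}\int_0^sW_a\,da<-kS^{3/2}\Big\}.
$$
The probability of $E_S$ is positive, and by scaling it does not depend on $S$. By Fatou's lemma and Blumenthal's zero-one law, almost surely $E_{2^{-n}}$ occurs for infinitely many $n$.

The path from the tip $p$ satisfies, almost surely,
$$
r_s=r^*+\beta W_s+O(s),\qquad Y_s=\ell+\mu^*s+(1+\lambda\kappa)\beta\int_0^sW_a\,da+O(s^2).
$$
Since $3>2^{3/2}$, there are therefore arbitrarily small $S$ for which
$$
r_S<r^*(t+S),\qquad r_{2S}>r^*(t+2S),\qquad Y_s<\ell(t+s)\ \text{ on }[S,2S].
$$
These inequalities are strict, and $r^*(\cdot)$ and $\ell(\cdot)$ are continuous. In the coupling of Section 5 they therefore persist, on the same interval of rescaled time, for paths started at any $q$ close enough to $p$. The rate of such a path crosses $r^*(\cdot)$ while $Y$ is below $\ell(\cdot)$. By (5.2) the path then meets $\mathcal D$. Hence $\vartheta_q\to0$ a.s., and Lemma 5.2 applies. ∎

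**Lemma 7.3.** *If $\nu>\mu^*$, or if $\nu=\mu^*$ and $t$ is typical, then $c(t,\cdot)$ is not differentiable at $x^*$.*

*Proof.* Let $\eta$ be small and $0<\varepsilon<\eta/2$. The point $q=(t,r^*-\varepsilon,\ell)$ lies in $\mathcal C$. For the path from $q$ put
$$
\zeta=\inf\{s\ge0:Y_s>\ell(t+s)\},\qquad\tau=\tau_*\wedge\tau_\eta\wedge\zeta\wedge\eta^2 .
$$
Since $\mu(r^*-\varepsilon)<\nu$, we have $\zeta>0$, and so $\tau>0$.

*Step 1: a lower bound for $-U_r(q)$.* By (5.2), $(t+s,r^*(t+s),Y_s)\in\mathcal D$ for $s\le\tau$. So the rate cannot meet $r^*(t+\cdot)$ before $\tau$, and
$$
0\le r^*(t+s)-r_s\le C\eta\qquad\text{for }s\le\tau. \tag{7.5}
$$
The convex function $U(t+\tau,\cdot,Y_\tau)\ge0$ vanishes at $r^*(t+\tau)$. Hence $U_r(\xi_\tau)\le0$ and $U(\xi_\tau)\le C\eta\,|U_r(\xi_\tau)|$. By (7.4) and (7.2),
$$
-U_r(q)\ge\Big(\frac1{C\eta}-C\Big)\mathsf E[\tau]\ge\mathsf E[\tau]>0 \tag{7.6}
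$$
for small $\eta$, because $C$ does not depend on $\eta$ or $\varepsilon$.

*Step 2: an upper bound for $U_y(q)$.* Fix a sufficiently small $\eta$. Constants may now depend on $\eta$, but not on $\varepsilon$. By (7.3),
$$
U_y(q)\le C\big(\mathsf P(\tau=\eta^2)+\mathsf P(\tau=\tau_\eta)+\mathsf P(\tau=\zeta)\big).
$$
We claim that each probability is at most $C\,\mathsf E[\tau]$. For the first this is Markov's inequality. For the second, $\beta|W_\tau|\ge\eta/4$ on $\{\tau=\tau_\eta\}$, and $\mathsf E[W_\tau^2]=\mathsf E[\tau]$.

On the third event we have $Y_\zeta=\ell(t+\zeta)$. If $\nu>\mu^*$, this event is empty, because $Y_s\le\ell+\mu(r^*+\eta)s<\ell(t+s)$ for $0<s\le\tau$.

Suppose instead that $\nu=\mu^*$ and $t$ is typical. By (7.5) there is $C_2$ such that $Z_s:=r^*+C_2s-r_s\ge0$ for $s\le\tau$. On $\{\tau=\zeta\}$,
$$
(1+\lambda\kappa)\int_0^\zeta(r_s-r^*)\,ds=\ell(t+\zeta)-\ell-\mu^*\zeta\ge-C\zeta^2,
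$$
and so $\int_0^\zeta Z_s\,ds\le C\zeta^2$. For $S=2^{-n}$, the event $\{\tau=\zeta\in(3S,6S]\}$ is thus contained in
$$
\Big\{\tau>S,\quad0\le\int_S^{2S}Z_s\,ds\le CS^2,\quad0\le\int_{2S}^{3S}Z_s\,ds\le CS^2\Big\}.
$$
Conditionally on the past at its lower endpoint, each integral is Gaussian with variance $\beta^2\int_0^Sg^2\ge S^3/C$. Each of the two constraints therefore has conditional probability at most $C\sqrt S$. Summing over $n\ge0$,
$$
\mathsf P(\tau=\zeta)\le C\sum_n2^{-n}\,\mathsf P(\tau>2^{-n})\le2C\,\mathsf E[\tau].
$$
This proves the claim.

*Step 3: a second supporting line.* Steps 1 and 2 give $0\le U_y(q)\le-CU_r(q)$, with $U_r(q)<0$. As $\varepsilon\downarrow0$, the unit vectors in the direction of $(U_r,U_y)(q)$ therefore have a limit point $e$ whose first component is negative. By convexity,
$$
(U_r,U_y)(q)\cdot\big(z-(r^*-\varepsilon,\ell)\big)\le-U(q)<0\qquad\text{for all }z\in\Sigma_t .
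$$
So $e$ is an outer normal to $\Sigma_t$ at the tip, and it is not vertical. Now apply (7.1). ∎

*Proof of Theorem 3.5(2).* Under either hypothesis, $\ell(t+s)\ge\ell+\mu^*s-Cs^2$ for small $s>0$. So Lemmas 7.2 and 7.3 both apply. The last assertion of the theorem holds because almost every $t$ is typical. ∎

## 8. The critical volatility

*Proof of Theorem 3.6.* By (3.2), for every $x\in(0,K)$,
$$
\lambda r^*(t)\le\log K-\ell(t)\le\log(K/x)+\lambda c(t,x). \tag{8.1}
$$

(1) By (8.1) and Lemma 4.1, $r^*(t)\to0$ as $t\uparrow T$. Since $\mu(0)<0\le\nu$, we get $t_c<T$. By right-continuity, $\nu\ge\mu(r^*)$ on $[t_c,T)$. For $t$ in this interval and $0\le s<T-t$,
$$
\ell(t+s)\ge\ell(t)+\int_0^s\mu(r^*(t+a))\,da. \tag{8.2}
$$
As $r^*$ is $\frac12$-Hölder, Lemma 7.2 shows that $v$ is differentiable at the tip.

Next, start from $q=(t,r,\ell(t))\in\mathcal C$ with $r<r^*(t)$. Put $\tau'=\inf\{s:r_s\ge r^*(t+s)\}\wedge(T-t)$. For $s\le\tau'$ with $s<T-t$, (8.2) gives $Y_s\le\ell(t+s)$, and therefore $X_s\le x^*(t+s)<K$. By (5.2), $\tau_*\le\tau'$, so $X_{\tau_*}\le K$. Now (4.2) gives $K(\Pi(t,r)-1)=U(q)>0$, that is, $r<c_0(t)$.

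Letting $r\uparrow r^*(t)$, we find $r^*(t)=c_0(t)$. Hence $c(t,x)=c_0(t)$ for $x\le x^*(t)$. For $x>x^*(t)$, (3.2) gives
$$
c(t,x)\ge c_0(t)+\lambda^{-1}\log\big(x/x^*(t)\big).
$$
So $c(t,\cdot)$ has a corner at $x^*(t)$.

(2) Here $R>0$ and $\mu(\bar c)\le0$. Suppose that $t_c$ is finite. By (1) and Lemma A.1,
$$
\mu(r^*(t_c))=\mu(c_0(t_c))<\mu(\bar c)\le0 .
$$
Then $\mu(r^*)<0\le\nu$ in a neighbourhood of $t_c$, which contradicts the definition of $t_c$.

For the remaining parts, Theorem 3.5 shows that $\mathcal N$ is measurable and that $\nu\ge\mu(r^*)^+\ge\mu(c_0)^+$ on $\mathcal N$. Integrating and using (8.1), we obtain
$$
\int_{\mathcal N\cap(T-L,T)}\mu(c_0(s))^+\,ds\le\log K-\ell(T-L)\le\log(K/x)+\lambda\,c(T-L,x). \tag{8.3}
$$

(3) Take $x=K/2$ and use Lemmas 4.1 and A.1. If $R>0$, the right-hand side of (8.3) is bounded in $L$, and $\mu(c_0(s))\to\mu(\bar c)>0$ as $s\to-\infty$. So $|\mathcal N|<\infty$. If $R\le0$, the right-hand side is $O(L)$ and $\mu(c_0(s))\to\infty$. So $|\mathcal N\cap(T-L,T)|=o(L)$.

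(4) By Lemma 4.1, $c(T-L,x)$ is bounded uniformly in $\sigma\le1$. Let $\sigma\downarrow0$ and then $x\uparrow K$. This shows that the left-hand side of (8.3) tends to zero with $\sigma$. For $\varepsilon\in(0,L)$ and $s\le T-\varepsilon$, the integrand is at least $\mu(c_0(T-\varepsilon))$, which tends to $c_0(T-\varepsilon)>0$. Hence $\limsup_{\sigma\downarrow0}|\mathcal N\cap(T-L,T)|\le\varepsilon$. ∎

*Proof of Theorem 3.4(3).* If $\sigma\ge\sigma_c$, every $t<T$ is a corner time by Theorem 3.6(1)–(2). So $v$ is differentiable on $\mathcal O$, and it is $C^1$ by semiconvexity. If $\sigma<\sigma_c$, kink times exist by Theorem 3.6(3). ∎

## 9. Hedging strategy

*Proof of Proposition 3.8.* Off $\Gamma$ we have $\phi=U_r/(\lambda x)-1$. By Lemma 5.3(3) the right-hand side is continuous on $\mathcal O$.

Since $U$ is locally Lipschitz, the equation in Lemma 5.3(1) bounds $U_{rr}$ on $\mathcal C\cap\mathcal K$ for every compact $\mathcal K\subset\mathcal O$. As $U_r$ is continuous and vanishes on $\mathcal D$, it is Lipschitz in $r$, locally uniformly. The set $\partial\mathcal D$ has Lebesgue measure zero, because $\mathcal D$ is monotone in each of $t,r,x$. For $s>0$ the pair $(r_s,Y_s)$ is a non-degenerate Gaussian vector. So $\xi$ almost surely spends zero time on $\partial\mathcal D$.

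Let $U^n$ be mollifications of $U$. Then $U^n\to U$ and $U^n_r\to U_r$ locally uniformly. Also $\mathcal AU^n\to rK\mathbf 1_{\mathcal C}$ pointwise off $\partial\mathcal D$, with locally uniform bounds. Apply Itô's formula to $U^n$ up to the exit time from a compact set, pass to the limit, and remove the localisation. This gives
$$
d\big(D_sU(\xi_s)\big)=D_sKr_s\mathbf 1_{\mathcal C}(\xi_s)\,ds+D_s\beta U_r(\xi_s)\,dW_s .
$$
Add $d\big(D_s(K-X_s)\big)=-D_sKr_s\,ds-d(D_sX_s)$. Since $d(D_sX_s)=\sigma D_sX_s\,dW_s$, the formula follows. ∎

## Appendix A. The threshold $c_0$ for long maturities

The identification of the limit below is the classical ratio argument for one-dimensional stopping problems (see Beibel and Lerche, 1997).

**Lemma A.1.** *If $R\le0$, then $c_0(t)\to\infty$ as $t\to-\infty$. If $R>0$, then $\psi$ has a unique minimiser $\bar c>0$. In that case $c_0(t)<\bar c$ for all $t$, and $c_0(t)\to\bar c$ as $t\to-\infty$.*

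*Proof.* For $a>r$ let $H_a$ be the first time the rate reaches $a$. It is finite under the Vasicek law with mean level $\tilde\theta$. Stopping at $H_a\wedge(T-t)$ and using (2.6) gives
$$
\lim_{t\to-\infty}\Pi(t,r)\ge e^{(a-r)/\kappa}\,\tilde{\mathsf E}\big[e^{-RH_a}\big]. \tag{A.1}
$$
If $R\le0$, the right-hand side exceeds $1$ for every $r$, so $c_0(t)\to\infty$.

Let $R>0$. The function $\psi$ is a mixture of the exponentials $e^{(z-1/\kappa)r}$, $z>0$. So it is strictly convex and tends to infinity at both ends, and $\bar c$ is well defined. Integration by parts shows that $F=e^{r/\kappa}\psi$ solves $\frac12\beta^2F''+\kappa(\tilde\theta-r)F'=RF$. Equivalently,
$$
\tfrac12\beta^2\psi''+\kappa(\theta-r)\psi'=r\psi .
$$
Evaluating at $\bar c$ gives $\bar c>0$.

Since $F$ is bounded on $(-\infty,a]$, optional stopping gives $\tilde{\mathsf E}[e^{-RH_a}]=F(r)/F(a)$. For $r<a=\bar c$, the right-hand side of (A.1) is therefore $\psi(r)/\psi(\bar c)>1$. Hence $\lim_{t\to-\infty}c_0(t)\ge\bar c$.

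The function $\Phi(r)=\psi(r\wedge\bar c)/\psi(\bar c)\ge1$ is $C^1$ and piecewise $C^2$, with $(\mathcal L-r)\Phi=-r\mathbf 1_{\{r>\bar c\}}\le0$. So $D_s\Phi(r_s)$ is a supermartingale. This gives $\Pi\le\Phi$ and $c_0\le\bar c$.

Finally, suppose that $c_0(t)=\bar c$ for some $t$. Then $c_0=\bar c$ on $(-\infty,t]$. The function $h=\Phi-\Pi\ge0$ solves $(\partial_t+\mathcal L-r)h=0$ on $(-\infty,t)\times(-\infty,\bar c)$ and vanishes at $r=\bar c$.

For $r<0$ we have $\Pi(t',r)\le e^{|r|g(T-t')}\Pi(t',0)$, where $g(T-t')<1/\kappa$. On the other hand, $\Phi(r)\ge C_\varepsilon^{-1}e^{|r|(1/\kappa-\varepsilon)}$ for every $\varepsilon>0$. So, for each $t'$, we have $h(t',r)>0$ when $r$ is sufficiently negative. By the strong maximum principle $h>0$ in the whole domain. For fixed $t'<t$, Hopf's lemma then gives $h(t',\bar c-\varepsilon)\ge\varepsilon/C$ for small $\varepsilon$. This contradicts $h(t',\bar c-\varepsilon)\le\Phi(\bar c-\varepsilon)-1=O(\varepsilon^2)$. ∎

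## References

Alili, L. and Kyprianou, A. E. (2005). Some remarks on first passage of Lévy processes, the American put and pasting principles. *Ann. Appl. Probab.* 15.

Battauz, A. and Rotondi, F. (2022). American options and stochastic interest rates. *Comput. Manag. Sci.* 19.

Beibel, M. and Lerche, H. R. (1997). A new look at optimal stopping problems related to mathematical finance. *Statist. Sinica* 7.

Blanchet, A., Dolbeault, J. and Monneau, R. (2006). On the continuity of the time derivative of the solution to the parabolic obstacle problem with variable coefficients. *J. Math. Pures Appl.* 85.

Bowman, D. (2025). Hypoelliptic regularization in the obstacle problem for the Kolmogorov operator. arXiv:2501.14146.

Caffarelli, L. A. (1998). The obstacle problem revisited. *J. Fourier Anal. Appl.* 4.

Cai, C., De Angelis, T. and Palczewski, J. (2022). The American put with finite-time maturity and stochastic interest rate. *Math. Finance* 32. arXiv:2104.08502.

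De Angelis, T. and Peskir, G. (2020). Global $C^1$ regularity of the value function in optimal stopping problems. *Ann. Appl. Probab.* 30.

Detemple, J. and Tian, W. (2002). The valuation of American options for a class of diffusion processes. *Management Sci.* 48.

Frentz, M., Nyström, K., Pascucci, A. and Polidoro, S. (2010). Optimal regularity in the obstacle problem for Kolmogorov operators related to American Asian options. *Math. Ann.* 347.

Hörmander, L. (1967). Hypoelliptic second order differential equations. *Acta Math.* 119.

Jaillet, P., Lamberton, D. and Lapeyre, B. (1990). Variational inequalities and the pricing of American options. *Acta Appl. Math.* 21.

Jeon, J., Kim, T. and Oh, J. (2026). Kolmogorov obstacle problems: Euclidean free boundary regularity under a cone condition. arXiv:2611.09428.

Karatzas, I. and Shreve, S. E. (1998). *Methods of Mathematical Finance.* Springer.

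Nyström, K. (2026). Higher regularity of regular free boundaries for the Kolmogorov obstacle problem. arXiv:2609.29676.

Peskir, G. (2007). Principle of smooth fit and diffusions with angles. *Stochastics* 79.

Peskir, G. (2022). Weak solutions in the sense of Schwartz to Dynkin's characteristic operator equation. Research Report No. 1, Probability and Statistics Group, Manchester.
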